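\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{preliminary}{Preliminary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\overline{C}}
\DeclareMathOperator{\diag}{diag}

\title{Orthogonal Identifiability Without ICA:\\
One Short Proof for Independent and Dependent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Simon, Frossard and De~Vleeschouwer that
regular analytic generative models with orthogonal Jacobians and no purely joint variation
are identifiable. The original proof treats independent and dependent factors separately.
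It uses invariance of domain, the preservation of the boundary strata of a cube, and the
identifiability theorem of linear ICA. We replace these tools by two elementary facts: a
derivative vanishes at an interior extremum, and a bounded function on the line cannot have
a derivative bounded away from zero. One argument then covers both cases, and shows that the
non-Gaussianity hypothesis is redundant. A separate example shows that the condition on joint
variation cannot be dropped at the corners of the latent domain, the only place where we
use it.
\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Disentangled Representation Learning} aims to recover, from observations alone, the
latent factors that produced them. This is possible only if the distribution of the data
determines those factors. Which properties of the generative map make it do so?
\citet{simon2026} give an answer for maps whose partial derivatives are mutually orthogonal.
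Under a regularity condition and a condition on higher derivatives, they prove
identifiability in two settings: independent factors of which at most one is Gaussian (their
Proposition~1), and dependent factors that fill a bounded box (their Proposition~2).

Their proof moves the two competing models to the unit cube. A six-step rigidity argument
then matches faces with faces, edges with edges and corners with corners, and concludes from
the behavior at a corner. For independent factors, the passage to the cube involves a
rotation. Six further steps carry this rotation through the argument and remove it by linear
\textit{Independent Component Analysis} (ICA).

We show that \textit{neither the matching of faces nor ICA is needed}. At a boundary point,
some coordinate of the map between the two cubes is extremal, and the vanishing of its
tangential derivatives gives all the boundary information required. The rotation can be
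removed at the outset, one model at a time, because regularity already forces it to be a
signed permutation. What remains uses the latent distribution only through its support, so
the two propositions become one. The complete proof is in App.~\ref{app:A1}--\ref{app:A3}.

\section{Related Works}\label{sec:related}

Linear ICA is identifiable when at most one source is Gaussian, by the Darmois--Skitovich
theorem \citep{comon1994}, whereas general nonlinear mixtures are not identifiable
\citep{hyvarinen1999,locatello2019}. \citet{gresele2021} proposed orthogonality of the
Jacobian columns as a remedy, called \textit{Independent Mechanism Analysis}, and
\citet{ghosh2023} extended it to data on manifolds. Identifiability was obtained for local
isometries by \citet{horan2021} and for conformal maps by \citet{buchholz2022}. For general
orthogonal Jacobians, the latter paper proves a local form of identifiability, and also
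builds spurious solutions from polar coordinates.

A second line of work uses axis-aligned structure in the latent distribution.
\citet{ahuja2023} remove an affine ambiguity by assuming a product support, and the easy
case of our Preliminary~\ref{pre:1} is an instance of that idea. \citet{barin2024} recover
quantized factors by matching axis-aligned discontinuities of the density.
\citet{manring2026} match kinks of the density, using that a component which is constant on
a coordinate hyperplane has its gradient normal to it. Our extremum argument is a pointwise
relative of this observation that requires no prior matching.

The closest work is \citet{simon2026}, whose proof is the only earlier one we know of. The
hypotheses, the relative frame and the factorization \eqref{eq:chain} are theirs. So is the
plan of fixing one column of the frame on each face and then passing from edges to a corner
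to the whole cube, which we keep as our last step. Our contributions are the shorter route to
that step, the direct removal of the rotation, the resulting single statement, and the
example of App.~\ref{app:B}. We assume none of their results.

\section{Problem Formulation}\label{sec:problem}

We work in the setting of \citet[Sec.~3 and App.~A]{simon2026}. A \emph{model} $(f,p)$
generates observations $x=f(z)\in\R^n$ from latent factors $z\in\R^d$ with density $p$. The
support of $p$ is simply connected, and its interior $U$ is the \emph{latent domain}. The
map $f$ is a real-analytic embedding of $\R^d$, or of an open set of full probability
containing $U$. A \emph{box} is a product of nonempty open intervals, bounded or not. We
write $C=(0,1)^d$ and denote the standard basis by $e_1,\dots,e_d$.

As in that paper, a competing model $(g,\hat p)$ with $f_*p=g_*\hat p$ parameterizes the
same manifold. The \emph{transition} $h=f^{-1}\circ g$ is thus an analytic diffeomorphism
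with $h_*\hat p=p$. In particular, it maps the latent domain of $\hat p$ onto that of $p$.

\begin{definition}\label{def:1}
A diffeomorphism is \emph{separable} if it equals $P\circ t$, where $P$ permutes the
coordinates and $t$ acts on each coordinate separately. A class of models is
\emph{identifiable} if, for any two of its members with $f_*p=g_*\hat p$, the transition is
separable on the latent domain. In that case $g=f\circ P\circ t$ and
$p=(P\circ t)_*\hat p$.
\end{definition}

Compositions and inverses of separable maps are separable. We list the standing hypotheses
as three assumptions, and compare them with their original wording in App.~\ref{app:A4}.

\begin{assumption}[Orthogonality]\label{ass:1}
The partial derivatives of $f$ are mutually orthogonal. We write $J_f=Q_fD_f$, where $Q_f$
has orthonormal columns and $D_f=\diag(\|\partial_1f\|,\dots,\|\partial_df\|)$.
\end{assumption}

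Let $\tau(z)=(\tau_1(z_1),\dots,\tau_d(z_d))$, where $\tau_i$ is a diffeomorphism from the
open range of $z_i$ onto $(0,1)$. The marginal distribution functions give \emph{quantile
coordinates}, but we allow any choice. If $U$ is a box, then $\tau(U)=C$.

\begin{assumption}[Regularity up to a rotation]\label{ass:2}
There is a matrix $A\in O(d)$ that is \emph{admissible}, meaning that $A_*p=p$ and
$AD_f=D_fA$ on $U$, such that
\begin{equation}\label{eq:F}
  F=f\circ A^\top\circ\tau^{-1}
\end{equation}
extends analytically to a neighborhood of the closure of $\tau(U)$, with Jacobian of rank
$d$ on that closure.
\end{assumption}

Since $J_fA^\top=(Q_fA^\top)D_f$ and $J_\tau$ is diagonal, $F$ again has orthogonal partial
derivatives, and by continuity this holds up to the boundary. For a competing model, let
$B,\hat\tau,G$ play the roles of $A,\tau,F$. Then
\begin{equation}\label{eq:psi}
  G=F\circ\psi,\qquad\text{where}\qquad
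  \psi=\tau\circ A\circ h\circ B^\top\circ\hat\tau^{-1}.
\end{equation}

\begin{assumption}[No purely joint variation]\label{ass:3}
For any two such models, the \emph{relative frame} $R=Q_F(\psi)^\top Q_G$ satisfies
\begin{equation}\label{eq:jet}
  \partial_i^kR(u)=0\ \text{ for all } i \text{ and all } k\ge1
  \quad\Longrightarrow\quad
  \partial^\alpha R(u)=0\ \text{ for all } |\alpha|\ge1
\end{equation}
at every point $u$ of the closure of its domain. Derivatives at boundary points are limits
from inside.
\end{assumption}

The proof will show that these limits exist, and will use \eqref{eq:jet} only at $u=0$.

\section{Identifiability Conditions}\label{sec:ident}

We first state the two results of \citet{simon2026}, and then the single statement from
which we derive them.

\subsection{Identifiability for Independent Factors}

\begin{proposition}\label{prop:1}
A class of models satisfying Asms.~\ref{ass:1}--\ref{ass:3} is identifiable if, in each
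model, the latent factors are independent and at most one of them is Gaussian.
\end{proposition}

The proof is in App.~\ref{app:A}. The particular difficulty of this case is that the latent
domain may be all of $\R^d$, whose shape places no restriction on $A$. However, $\tau_j$
must then squeeze a whole line into $(0,1)$, so $\tau_j'$ takes arbitrarily small values.
By regularity, we can make the $j$-th entry of $D_f$ smaller than all the others. A matrix
commuting with $D_f$ must then preserve the $j$-th axis.

\subsection{Identifiability for Dependent Factors}

\begin{proposition}\label{prop:2}
A class of models satisfying Asms.~\ref{ass:1}--\ref{ass:3} is identifiable if each latent
support is bounded and becomes a hypercube after a continuous, strictly monotone change of
each coordinate.
\end{proposition}

In both propositions the latent domains are boxes, and this is the only property we need.

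\begin{proposition}\label{prop:3}
A class of models satisfying Asms.~\ref{ass:1}--\ref{ass:3} is identifiable if each latent
domain is a box.
\end{proposition}

The proof is in App.~\ref{app:A}. Its central step takes place at a point inside the face
$u_j=0$ of the cube. Some component $\psi_k$ equals $0$ or $1$ there, so it is extremal and
its derivatives along the face vanish. As $J_\psi$ and $R$ have the same zero entries, the
orthogonal matrix $R$ sends $e_j$ to $\pm e_k$. We never need to know where the face as a
whole is sent, nor where its edges and corners go.

\section{Discussion and Perspectives}\label{sec:discussion}

\textbf{Comparison of the Proofs}: Tab.~\ref{tab:1} lists what has been removed. Beyond
calculus and linear algebra, we use only the inverse function theorem and the identity
theorem for analytic maps. The original proof also relies on both.

\begin{table}[ht]
\centering
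\small
\caption{The two proofs, task by task.}\label{tab:1}
\medskip
\begin{tabular}{@{}p{0.2\linewidth}p{0.42\linewidth}p{0.3\linewidth}@{}}
\toprule
Task & \citet{simon2026} & This paper\\
\midrule
Control the frame on the boundary
 & Invariance of domain, preservation of all boundary strata, tangent maps between matched
   faces
 & First-derivative test at a point\\[3pt]
Remove the rotation
 & Classify coordinate-wise maps preserving the uniform law, return to the original
   coordinates, apply linear ICA (Darmois--Skitovich)
 & Compare the diagonal entries of $D_f$ in a single model\\[3pt]
Cover both settings
 & Separate deductions from a shared lemma
 & One statement about boxes\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Gaussian Factors}: By Prop.~\ref{prop:3}, the restriction on Gaussian factors in
Prop.~\ref{prop:1} is unnecessary. So is boundedness in Prop.~\ref{prop:2}, as long as
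Asm.~\ref{ass:2} is kept. This is consistent with the rotational ambiguity of a linear
Gaussian model, because Asm.~\ref{ass:2} forces the observations to be bounded and so
excludes that model.

\textbf{The Role of the Corner}: One might hope to simplify further by avoiding
\eqref{eq:jet}, or by using it only at interior points. Neither is possible.
App.~\ref{app:B} gives two inequivalent models with independent uniform factors on a square.
They satisfy every hypothesis except \eqref{eq:jet} at the four corners. The step that we
retain from the original proof, an application of \eqref{eq:jet} at a corner, is therefore
unavoidable already for $d=2$.

\section{Conclusion}

We proved both identifiability results of \citet{simon2026} by one elementary argument,
valid for any latent distribution whose domain is a box. Under their standing hypotheses,
independence matters only because it makes the support a product, and non-Gaussianity plays
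no role.

\newpage
\appendix

\section{Proofs}\label{app:A}

We prove two preliminary results, deduce Prop.~\ref{prop:3}, and obtain
Props.~\ref{prop:1} and~\ref{prop:2} as special cases. Two textbook facts are used
\citep{krantz2002}.
\begin{itemize}
\item \emph{Inverse function theorem.} If $F$ is analytic near $v\in\R^d$ and $J_F(v)$ has
rank $d$, there is an analytic map $L$, defined near $F(v)\in\R^n$, with
$L\circ F=\mathrm{id}$ near $v$. (Invert $d$ suitable components of $F$.)
\item \emph{Identity theorem.} An analytic function on a connected open set is constant if
it is constant on a nonempty open subset.
\end{itemize}

\subsection{Preliminary Results}\label{app:A1}

\begin{preliminary}[the rotation is trivial]\label{pre:1}
Under Asms.~\ref{ass:1} and~\ref{ass:2}, if $U=I_1\times\dots\times I_d$ is a box, then $A$
is a signed permutation matrix.
\end{preliminary}

\begin{proof}
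Since $A_*p=p$, we have $AU=U$. We show that each $Ae_j$ is a signed basis vector.

If $I_j\neq\R$, then $e_j$ is a unit normal to a $(d-1)$-dimensional face of $U$. So $Ae_j$
is a unit normal to such a face of $AU=U$, and equals some $\pm e_k$.

If $I_j=\R$, then $\inf|\tau_j'|=0$, because $\tau_j$ is bounded. Differentiate
$f\circ A^\top=F\circ\tau$ and compare column norms, using $J_fA^\top=(Q_fA^\top)D_f$. The
diagonal entries of $D_f(A^\top z)$ are found to be
\[
  \delta_i=\|\partial_iF(\tau(z))\|\;|\tau_i'(z_i)|.
\]
The norms $\|\partial_iF\|$ lie between two positive constants on the compact set $\Cb$. By
moving $z_j$ alone, we can therefore make $\delta_j<\delta_i$ for all $i\ne j$. The relation
$AD_f=D_fA$ reads $A_{ij}(\delta_j-\delta_i)=0$, so $Ae_j=\pm e_j$.
\end{proof}

\begin{preliminary}[maps between cubes]\label{pre:2}
Let $F,G$ be analytic near $\Cb$, each with nonzero, mutually orthogonal partial derivatives
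on $\Cb$. Let $\psi$ be a diffeomorphism of $C$ onto itself with $G=F\circ\psi$. Then
$R=Q_F(\psi)^\top Q_G$ extends analytically near every point of $\Cb$. If \eqref{eq:jet}
holds at $u=0$, then $\psi$ is separable.
\end{preliminary}

\begin{proof}
The chain rule gives $Q_GD_G=Q_F(\psi)D_F(\psi)J_\psi$. The columns of $Q_G$ and of
$Q_F(\psi)$ are thus orthonormal bases of the same space, and multiplying by
$Q_F(\psi)^\top$ yields
\begin{equation}\label{eq:chain}
  J_\psi=D_F(\psi)^{-1}R\,D_G,\qquad R\in O(d).
\end{equation}
In particular, $\partial_i\psi_k=0$ exactly where $R_{ki}=0$.

\smallskip
\emph{(i) Extension to the boundary.} By \eqref{eq:chain} and compactness of $\Cb$,
$J_\psi$ is bounded. So $\psi$ is Lipschitz on the convex set $C$, and extends continuously
to a map $\Cb\to\Cb$. Near any $u\in\Cb$ we have $\psi=L\circ G$, where $L$ is an analytic
left inverse of $F$ at $\psi(u)$. Hence $\psi$ and $R$ extend analytically near $u$, and
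\eqref{eq:chain} holds on $\Cb$ by continuity. Moreover $\psi(\partial C)\subset\partial C$:
if points $w_m\in C$ tend to $u$ and $\psi(u)\in C$, then
$u=\lim\psi^{-1}(\psi(w_m))\in C$, since $\psi^{-1}:C\to C$ is continuous.

\smallskip
\emph{(ii) The first-derivative test.} Let $u$ lie in the open face where $u_j=0$ and
$0<u_i<1$ for $i\neq j$. Some $\psi_k(u)$ is $0$ or $1$, which is an extreme value of
$\psi_k$ on $\Cb$. Hence $\partial_i\psi_k(u)=0$ for all $i\ne j$. Row $k$ of the orthogonal
matrix $R(u)$ is then $\pm e_j^\top$, that is, $R(u)e_j=\pm e_k$. The column $Re_j$ is
continuous and takes finitely many values on the open face, which is connected. It is
therefore constant there, and on the closed face as well.

\smallskip
\emph{(iii) The corner.} The origin lies in all $d$ of these closed faces, so $R(0)$ is a
signed permutation. The edge $[0,1]e_i$ lies in all of them but the $i$-th. Along it, $d-1$
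columns of $R$ are constant, and so is the last, being continuous and determined up to sign
by the others. Thus $\partial_i^kR(0)=0$ for all $i$ and all $k\geq1$. By \eqref{eq:jet},
the Taylor series of $R$ at $0$ is constant. So $R=R(0)$ near $0$, and on all of $C$ by the
identity theorem. By \eqref{eq:chain}, each $\psi_k$ depends on a single coordinate, a
different one for each $k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:3}}\label{app:A2}

Take two models of the class with $f_*p=g_*\hat p$. Their latent domains are boxes, so the
map $\psi$ of \eqref{eq:psi} is a diffeomorphism of $C$ onto itself. It is separable by
Preliminary~\ref{pre:2}, and $A$ and $B$ are separable by Preliminary~\ref{pre:1}. Hence so is
\[
  h=A^\top\circ\tau^{-1}\circ\psi\circ\hat\tau\circ B. \tag*{$\square$}
\]

\subsection{Proofs of Propositions \ref{prop:1} and \ref{prop:2}}\label{app:A3}

In Prop.~\ref{prop:1}, the support is the product of the marginal supports, and these are
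intervals because the support is connected. In Prop.~\ref{prop:2}, the support is the image
of a hypercube under a coordinate-wise homeomorphism, so it is again a product of intervals.
In both cases the intervals have positive length, since the law has a density. The latent
domains are thus boxes, and Prop.~\ref{prop:3} applies. \hfill$\square$

\paragraph{Remark.} If $f$ and $g$ are defined on all of $\R^d$, the entries of $J_h$ that
vanish on the latent domain vanish everywhere, by the identity theorem. The relation
$g=f\circ P\circ t$ then holds on all of $\R^d$.

\subsection{Discussion on the Assumptions}\label{app:A4}

To confirm that nothing has been added to the hypotheses of \citet{simon2026}, we locate
each of ours in their paper.

\textbf{Common manifold.} The convention that $f$ and $g$ are diffeomorphisms onto one
manifold opens their App.~A.1. As in their App.~A.2 and~A.3, independence, or the hypercube
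condition, is imposed on both models.

\textbf{Asms.~\ref{ass:1} and~\ref{ass:3}.} These are the two halves of their Assumption~1.
The proof of their Preliminary~2 reads \eqref{eq:jet} on the closed cube and applies it at a
corner, and their App.~A.2 applies that preliminary to the rotated pair. We use the same
reading. Prop.~\ref{prop:4} shows that both propositions would be false if \eqref{eq:jet}
were required only on the open cube.

\textbf{Asm.~\ref{ass:2}.} This is the regularity condition of their Sec.~3, with admissible
rotations as defined in their App.~A.2. For bounded supports, their App.~A.3 takes $f$ to be
analytic and nondegenerate near the closed support. This gives Asm.~\ref{ass:2} with $A=I$
and $\tau$ affine. We do not need the extension of $F$ to be injective on the boundary.

\section{Non-Identifiability Without the Corner Condition}\label{app:B}

This appendix is not used in the proofs above. It shows that their appeal to \eqref{eq:jet}
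at a corner cannot be avoided.

\begin{proposition}\label{prop:4}
There are analytic diffeomorphisms $f,g$ of $\R^2$ that satisfy Asm.~\ref{ass:1} and push
the uniform law on $K=[0,\pi]^2$ to the same distribution, such that $f^{-1}\circ g$ is not
separable on $K$, although their relative frame satisfies \eqref{eq:jet} at every point of
$K$ other than the four corners.
\end{proposition}

Both models satisfy Asm.~\ref{ass:2} with $A=I$ and $\tau(z)=z/\pi$, a scaling that does not
affect \eqref{eq:jet}. Appending zero coordinates gives any observation dimension $n\ge2$.

\begin{proof}
For $(a,b)\in\R^2$ put $c=1+\frac12\cos a\cos b$ and $s=-\frac12\sin a\sin b$. Then
$c\pm s=1+\frac12\cos(a\pm b)>0$, so $m=c^2-s^2>0$. With
$E(t)=\int_0^t(1+\frac12\cos r)^{1/2}\,dr$, define maps of $(a,b)$ by
\[
  \xi=\bigl(a,\;b+\tfrac12\cos a\sin b\bigr),\qquad
  \eta=\bigl(a+\tfrac12\sin a\cos b,\;b\bigr),\qquad
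  \Phi=\bigl(E(a+b),\,E(a-b)\bigr).
\]
Each of $\xi,\eta$ keeps one coordinate, and moves the other by a bijection of $\R$ that has
derivative $c\ge\frac12$ and fixes $0$ and $\pi$. Both are therefore analytic
diffeomorphisms of $\R^2$ preserving $K$ and $\partial K$. The map $\Phi$ is also an
analytic diffeomorphism of $\R^2$, since $E'\geq 2^{-1/2}$. We have
\[
  J_\xi=\begin{pmatrix}1&0\\ s&c\end{pmatrix},\qquad
  J_\eta=\begin{pmatrix}c&s\\ 0&1\end{pmatrix},
\]
and direct multiplication gives
\[
  J_\Phi^\top J_\Phi=2\begin{pmatrix}c&s\\ s&c\end{pmatrix}
  =\frac2c\,J_\xi^\top\diag(m,1)\,J_\xi
  =\frac2c\,J_\eta^\top\diag(1,m)\,J_\eta .
\]
Set $f=\Phi\circ\eta^{-1}$ and $g=\Phi\circ\xi^{-1}$. At corresponding points,
$J_f^\top J_f=\frac2c\diag(1,m)$ and $J_g^\top J_g=\frac2c\diag(m,1)$, so Asm.~\ref{ass:1}
holds. The transition $h=\eta\circ\xi^{-1}$ preserves $K$, and it preserves area because
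$\det J_\eta=\det J_\xi$. The two models therefore generate the same distribution. At the
point $\xi(a,b)$,
\[
  J_h=\frac1c\begin{pmatrix}m&s\\-s&1\end{pmatrix},\qquad
  R=D_f(h)\,J_h\,D_g^{-1}=\frac1c\begin{pmatrix}\sqrt m&s\\-s&\sqrt m\end{pmatrix}.
\]
Within $K$, the function $s$ vanishes exactly on $\partial K$, and hence so does $R_{12}$.
All four entries of $J_h$ are nonzero in the interior of $K$, so $h$ is not separable.

Finally, suppose that all pure derivatives of $R$ vanish at $u\in K$. By analyticity,
$R_{12}$ is constant on the horizontal and vertical segments of $K$ through $u$. Both
segments meet $\partial K$, so $R_{12}$ vanishes on them, and both lie in $\partial K$. Thus
$u$ is a corner. At every other point of $K$ the premise of \eqref{eq:jet} is false, so the
implication holds.
\end{proof}

\paragraph{Discussion.} The map $h$ comes from the classical construction of area-preserving
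maps by a generating function, here $ab+\frac12\sin a\sin b$. The choice of a standing wave
is suggested by the wave-type equations in the deformation analysis of \citet{buchholz2022}.
Unlike their polar-coordinate examples, these two models are embeddings of the closed square.

\end{document}
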